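# The Price of Convexity in Optimizing the Percentile Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well robust MDPs can optimize the percentile criterion when the ambiguity set must contain the true model with high posterior probability. Prior work improves the return guarantee by optimizing the shape of this set. We determine the limit of that approach. Consider $S$ states, effective horizon $H$, and independent Dirichlet posteriors of concentration at least $n$. The worst-case performance loss of the best convex ambiguity set is
$$\Theta\Big(\min\Big\{H,\ \sqrt{\tfrac{H^3}{n}\log\big(1+\tfrac{SH}{n}\big)}\Big\}\Big),$$
with constants that depend only on the confidence level. The lower bound allows any center, any shape, and any coupling between states. We also determine the loss of two narrower classes. The logarithm above becomes $\log S$ for rectangular sets, and it becomes $S$ for mean-centered weighted norm balls with the best possible weights.

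## 1 Introduction

A policy computed from limited data is easier to trust when it comes with a guarantee on its return. The *percentile criterion* asks for the policy with the largest return that can be guaranteed with a given posterior probability (Delage and Mannor, 2010). It is usually approximated by a robust MDP (RMDP), which plans against the worst model in an *ambiguity set*.

Behzadian et al. (2021) show that any set with enough posterior probability gives a valid guarantee. They then improve the guarantee by adapting the weights of $L_1$ and $L_\infty$ balls to the value function. They also point out that their condition requires neither rectangularity nor a union bound. This leaves open how much better weights, or entirely different shapes, could achieve.

Our main contribution is a lower bound for *all convex* ambiguity sets, together with a set that attains it. For each class in Table 1, the best set in the class has worst-case loss of order $\min\{H,\sqrt{H^3\varphi/n}\}$.

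| Ambiguity sets | $\varphi$ | $n$ needed for loss $\eta H$, small $\eta$ |
|---|---|---|
| Weighted norm balls | $S$ | $HS/\eta^2$ |
| Rectangular | $\log S$ | $H\log(S)/\eta^2$ |
| Convex | $\log(1+SH/n)$ | $H\log(1+\eta\sqrt S)/\eta^2$ |

*Table 1: Matching upper and lower bounds at a fixed confidence level.*

Three conclusions follow. First, no choice of weights removes the factor $\sqrt S$. Second, when $n\le H\sqrt S$, convexity alone forces the factor $\sqrt{\log S}$ that is usually attributed to the union bound. Third, when $n\ge SH$, coupling the states reduces the loss to $H^2\sqrt S/n$, and no further.

Section 2 gives the setting and discusses earlier work. Section 3 states the lower bound, and Section 4 constructs a set that attains it. Section 5 treats rectangular sets and weighted norms. All proofs are in Appendix A.

*Notation*: $\Delta^S$ is the probability simplex, and squares of vectors are elementwise. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants $c_\delta,C_\delta$ may depend only on $\delta$.

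## 2 Framework and Related Work

An MDP has $S\ge2$ states, $A$ actions, rewards $r_{s,a,s'}\in[0,1]$, an initial distribution $p_0$, and a discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$, and let $\mathcal F=(\Delta^S)^{S\times A}$ be the set of transition functions. The discounted return of a deterministic stationary policy $\pi$ under $P\in\mathcal F$ is $\rho(\pi,P)\in[0,H]$.

The posterior $\tilde P$ has independent rows $\tilde P(s,a)\sim\operatorname{Dirichlet}(\alpha_{s,a})$ and mean $\bar P$. A zero entry of $\alpha_{s,a}$ marks an impossible transition. The *concentration* $\mathbf 1^\top\alpha_{s,a}$ is the number of observations plus the prior weight. An *$(S,H,n)$-instance* is an MDP with such a posterior in which every concentration is at least $n\ge1$.

**Percentile criterion.** Fix $\delta\in(0,1/2)$ and let $\operatorname{VaR}[X]=\max\{y:\mathbb P[X\ge y]\ge1-\delta\}$. The optimal guarantee is
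$$y^\star=\max_\pi\operatorname{VaR}[\rho(\pi,\tilde P)],$$
and $\pi^\star$ denotes a maximizer.

**Robust MDPs.** A compact set $\mathcal P\subseteq\mathcal F$ has the robust return $\hat\rho(\mathcal P)=\max_\pi\min_{P\in\mathcal P}\rho(\pi,P)$. We impose the condition of Behzadian et al. (2021).

**Assumption 1.** $\mathbb P[\tilde P\in\mathcal P]\ge1-\delta$.

Under this assumption $\hat\rho(\mathcal P)\le y^\star$, and we call $y^\star-\hat\rho(\mathcal P)$ the *performance loss*. The assumption by itself costs nothing, because $\{P:\rho(\pi^\star,P)\ge y^\star\}$ has zero loss. Our lower bounds therefore measure the cost of restricting the shape.

**Earlier bounds.** Behzadian et al. (2021) bound the loss from above by the span of the set along the value function. Gupta (2019) shows that popular confidence regions are asymptotically too large, by the square root of the dimension, for constraints that are concave in the parameter. Petrik and Russel (2019) propose sets that drop Assumption 1.

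The closest work on MDPs is by Lobo et al. (2023). They compare norm-based credible regions with a quantile Bellman operator, whose asymptotic loss they bound with a factor $\sqrt{\log(S/\delta)}$. These comparisons are asymptotic and concern particular families of sets. We know of no earlier lower bound on the loss of arbitrary convex sets that satisfy Assumption 1.

Our lower bound is also related to the question of Talagrand (1995) on convex subsets of large sets. Johnston (2025) finds atypical points in large convex subsets of Gaussian space by averaging coordinate permutations of one vector. We use the same principle, with permutations chosen to preserve the return.

## 3 Convex Sets for Percentile Optimization

This section shows that every convex set incurs a loss. Throughout the paper, let
$$m=\frac nH,\qquad \kappa=\frac{SH}{n},\qquad \varepsilon=\sqrt{\frac{\log(1+\kappa)}{m}}.$$

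**Theorem 3.1.** *For all $S\ge S_0(\delta)$, $H\ge2$, and $n\ge1$, there is an $(S,H,n)$-instance in which every compact convex $\mathcal P$ that satisfies Assumption 1 has*
$$y^\star-\hat\rho(\mathcal P)\ \ge\ c_\delta H\min\{1,\varepsilon\}.$$

The proof, in Appendix A.1, analyzes the following instance.

**Example 3.2.** There is one action. The states are a hub, $k=S-2$ arms, and an absorbing sink. The agent starts at the hub and earns reward $1$ in the arms and $0$ elsewhere. The hub has Dirichlet parameter $n-m$ on itself and $m/k$ on each arm. Each arm has parameter $n-m$ on itself and $m$ on the sink.

Take a model in which one arm is likely and good, and another is unlikely and bad. Exchanging the two arms changes neither the return nor the posterior density. The midpoint of the two models, however, has a lower return. We show that a convex set with enough probability must contain two models that differ by many such exchanges, and so it contains their midpoint.

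When $n$ and $m/k$ are integers, the example is a posterior of the uniform prior on reachable states. When $m<k$, which is the regime that produces $\sqrt{\log S}$, it requires a prior with parameters below one at the hub.

*Remark 3.3 (Loss of the policy).* The loss also affects decisions. Add an initial choice between entering the hub and receiving a known return that is smaller than $y^\star$ by half of the bound. In all other states, let the second action earn nothing and move to the sink. Every convex set that satisfies Assumption 1 and excludes impossible transitions then selects the known return. The true percentile of that policy is suboptimal by $c_\delta H\min\{1,\varepsilon\}$.

## 4 Attaining the Lower Bound

This section shows that Theorem 3.1 is tight in all three parameters.

**Theorem 4.1.** *Every $(S,H,n)$-instance has a compact convex set $\mathcal P$ that satisfies Assumption 1 and*
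$$y^\star-\hat\rho(\mathcal P)\ \le\ C_\delta H\min\{1,\varepsilon\}.$$

Fix a policy, keep only its rows, and let $J(P)=\rho(\pi,P)/H$. Let $\Lambda$ be the first-order expansion of $J$ at $\bar P$. Expansions of this kind were used by Mannor et al. (2007) and Delage and Mannor (2010). We need a bound on the remainder that is convex and holds for every $P$.

**Proposition 4.2.** *If $\varepsilon\le1$, there is a continuous convex function $R\ge1$ with the following properties.*

1. *$|J(P)-\Lambda(P)|\le C_0\,\varepsilon R(P)$ for all $P$, where $C_0$ is an absolute constant.*
2. *$\mathbb E[R(P)]\le C$ whenever the rows of $P$ are Dirichlet, with mean $\bar P$ and concentrations at least $n/2$.*
3. *$R(P)\le R(P')+R(P'')$ whenever each row of $P$ lies on the segment between the corresponding rows of $P'$ and $P''$.*

Define $X_\pm=\Lambda\pm C_0\varepsilon R$. Then $X_-\le J\le X_+$, and $X_-$ is concave. The next lemma compares the two bounds at the same confidence level.

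**Lemma 4.3.** *If $\varepsilon\le1$, then $\operatorname{VaR}[X_+(\tilde P)]-\operatorname{VaR}[X_-(\tilde P)]\le C_\delta\varepsilon$.*

The set in Theorem 4.1 is
$$\mathcal P=\{P\in\mathcal F: X_-(P)\ge\operatorname{VaR}[X_-(\tilde P)]\},\tag{1}$$
constructed for $\pi^\star$. Because it uses $\pi^\star$, the theorem is an existence result and does not give an efficient algorithm. Appendix A.2 contains the proofs.

## 5 Rectangular Sets and Weighted Norms

We now turn to the sets used in practice. A set is *rectangular* if it is a product of compact convex sets, one for each row. It is *sign-symmetric* if it equals $(\bar P+B)\cap\mathcal F$, where $B$ is closed, convex, and invariant under changing the sign of any coordinate. This class contains all mean-centered weighted $L_p$ balls, including those with budgets shared between rows.

Among rectangular sets with this symmetry, weighted $L_1$ balls are as good as any.

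**Proposition 5.1.** *Let $\mathcal P_0$ be a product of row sets $(\bar p_{s,a}+B_{s,a})\cap\Delta^S$, with each $B_{s,a}$ nonempty, compact, convex, and invariant under sign changes. For each $\eta>0$, some product $\mathcal P\supseteq\mathcal P_0$ of mean-centered weighted $L_1$ balls with positive weights has $\hat\rho(\mathcal P)\ge\hat\rho(\mathcal P_0)-H\eta$.*

Define the *worst-case loss* of a class as the supremum, over $(S,H,n)$-instances, of the infimum of the loss over sets in the class that satisfy Assumption 1.

**Theorem 5.2.** *Let $S\ge S_0(\delta)$. Up to factors that depend only on $\delta$, the worst-case loss is*

1. *$H\min\{1,\sqrt{\log(S)/m}\}$ for rectangular sets;*
2. *$H\min\{1,\sqrt{S/m}\}$ for sign-symmetric sets, and also for products of mean-centered weighted $L_1$ balls.*

Both results are proved in Appendix A.3. The upper bound in part 1 is essentially the construction of Lobo et al. (2023) combined with the variance argument of Azar et al. (2013). We include it for comparison.

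## 6 Conclusion

We determined how far shape optimization can improve RMDP guarantees under Assumption 1 for Dirichlet posteriors. Even optimal weights leave a factor $\sqrt S$. General convex sets reduce it to $\sqrt{\log(1+SH/n)}$, and any further worst-case improvement must give up convexity or Assumption 1. Whether the convex rate can be attained by an efficiently solvable RMDP is not settled by our results.

## A Technical Results and Proofs

We use the standard representation of a Dirichlet vector as $G/\mathbf 1^\top G$, where the $G_i\sim\operatorname{Gamma}(\alpha_i)$ are independent. The normalized vector is independent of $\mathbf 1^\top G$.

If $G_1,G_2$ are independent with the same shape $\nu\ge1/2$, then $\mathbb E(G_1-G_2)^2=2\nu$ and $\mathbb E(G_1-G_2)^4=12\nu^2+12\nu\le36\nu^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big[|G_1-G_2|\ge\sqrt\nu\big]\ge1/36.\tag{2}$$

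In all lower bounds we may assume that $m\ge m_0(\delta)$ for a large constant $m_0(\delta)$. For smaller $m$, the instance with concentration $m_0H$ is also an $(S,H,n)$-instance, and its loss is at least $c_\delta H$.

### A.1 Proofs of Results in Section 3

Define
$$\theta(q)=\frac{\gamma q}{1-\gamma+\gamma q},\qquad \bar\theta=\theta(1/H)=\frac{\gamma}{1+\gamma}\in[\tfrac13,\tfrac12),\qquad \tau_b=\min\Big\{1,\sqrt{\tfrac{\log b}{m}}\Big\}.$$

**Lemma A.1.** *Let $m\ge2$, $q\sim\operatorname{Beta}(m,n-m)$, and $\Theta=\theta(q)$. Then $\mathbb E(\Theta-\bar\theta)^2\le C/m$. The density $f$ of $\Theta$ satisfies $f\le C\sqrt m$, and $f(\bar\theta+x)\ge c\sqrt m\,e^{-Cmx^2}$ for $|x|\le c$. For every $b\ge2$,*
$$\mathbb P[\Theta\le\bar\theta]\ge c,\qquad \mathbb P[\Theta\ge\bar\theta+c\tau_b]\ge c/\sqrt b.\tag{3}$$

*Proof.* The variable $U=\log\frac q{1-q}-\log\frac m{n-m}$ has density proportional to $e^{-\psi(u)}$, where $\psi(u)=n\log(\gamma+(1-\gamma)e^u)-mu$. We have $\psi(0)=\psi'(0)=0$ and $\gamma me^{-|u|}\le\psi''(u)\le\gamma me^{|u|}$. Hence $cmu^2\le\psi(u)\le Cmu^2$ for $|u|\le2$, and $\psi(u)\ge\gamma m(|u|-1)_+$ for all $u$. It follows that $\int e^{-\psi}$ has order $m^{-1/2}$ and that $\mathbb EU^2\le C/m$.

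Next, $\Theta=\gamma e^U/(\gamma+e^U)$, and the derivative of this map lies between $e^{-|u|}/16$ and $1/4$. This gives the second moment bound. A change of variables gives both density bounds, where the upper one uses $\psi(u)\ge|u|-1$.

To obtain (3), integrate the lower bound over an interval of length $c/\sqrt m$ ending at $\bar\theta$, and over one starting at $\bar\theta+c'\tau_b$. The second integral is at least $c\,b^{-2Cc'^2}$, which suffices when $c'$ is small. ∎

*Proof of Theorem 3.1.* Consider Example 3.2. Let $q_0$ be the probability of leaving the hub, $x_i$ the share of it that goes to arm $i$, and $q_i$ the probability of leaving arm $i$. Each of $q_0,\dots,q_k$ is $\operatorname{Beta}(m,n-m)$. We may write $x_i=G_i/\sum_jG_j$ with $G_i\sim\operatorname{Gamma}(\nu)$ and $\nu=m/k$, where all the $q_i$ and $G_i$ are independent. The Bellman equations give
$$J=\rho/H=\theta(q_0)Z,\qquad Z=\sum_{i=1}^kx_iY_i,\qquad Y_i=1-\theta(q_i).$$

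*Step 1: Many arms can be exchanged.* Form $N=\lfloor k/b\rfloor$ disjoint blocks of $b=\max\{2,\lceil k/m\rceil\}$ arms. Then $\min\{k,m\}/3\le N\le m$. In a block, let $i$ be the arm with the largest $G$ and $j$ the arm with the smallest $Y$. Call the block *active* if
$$G_i-G_j\ge\tfrac12\max\{1,\sqrt\nu\}\qquad\text{and}\qquad Y_i-Y_j\ge c\tau_b,$$
with $c$ from (3).

With probability at least $c$, the largest $G$ in a block exceeds all the others by $\frac12\max\{1,\sqrt\nu\}$. For $b=2$, this follows from (2). For $b>2$, we have $\nu<1/2$, $\nu b\ge1$, and $\nu(b-1)<1$. Consider the $b$ disjoint events that one specified $G$ is at least $3$ and the others sum to at most $2$. Each has probability at least $c\nu$, by $1/\Gamma(\nu)\ge\nu$ and Markov's inequality.

Given the $G$'s, (3) shows that with probability at least $c$ we have $Y_i\ge1-\bar\theta$ while another arm in the block has $Y\le1-\bar\theta-c\tau_b$. So the blocks are active independently, each with probability at least $c$.

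Let $\mathcal G$ be the event that at least $cN$ blocks are active and $\sum_iG_i\le2m$. For small enough $c$, Chebyshev's inequality gives $\mathbb P[\mathcal G^c]\le C/N$.

*Step 2: Midpoints have a lower return.* For a set $I$ of blocks, let $T_I$ exchange $(G_i,q_i)$ with $(G_j,q_j)$ in every active block in $I$. This map preserves $J$, $\mathcal G$, and the set of active blocks. It also preserves the distribution. Indeed, once we specify the active blocks and their unordered pairs $\{i,j\}$, it is a fixed permutation of i.i.d. arms that maps the specified event to itself.

Fix an outcome $\omega\in\mathcal G$, and suppose that $I$ and $I'$ differ on at least a quarter of the active blocks. Consider the midpoint of the transition functions given by $T_I\omega$ and $T_{I'}\omega$. In each active block where they differ, both arms have share $(x_i+x_j)/2$ and exit probability $(q_i+q_j)/2$. Since $1-\theta$ is convex, the two arms contribute to $Z$ at most
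$$\tfrac12(x_i+x_j)(Y_i+Y_j)=x_iY_i+x_jY_j-\tfrac12(x_i-x_j)(Y_i-Y_j).$$
The other contributions and $q_0$ are unchanged. Therefore $Z$ decreases by at least
$$\frac{cN\max\{1,\sqrt\nu\}\,\tau_b}{m}\ \ge\ c\min\{1,\varepsilon\}.$$
To check the inequality, note that the left side is at least $c\sqrt k/m$ when $k\le2m$, and at least $c\tau_b$ with $b\ge k/m$ otherwise.

Because $\theta(q_0)\ge J$, we conclude that if $J(\omega)\ge1/10$, then
$$J(\text{midpoint})\le J(\omega)-2\zeta,\qquad\text{where }\zeta=c\min\{1,\varepsilon\}\le1/10.\tag{4}$$

*Step 3: The distribution near the percentile.* Let $y=y^\star/H$ and $\beta=\min\{1,\zeta\sqrt m\}$. Jensen's inequality and Lemma A.1 give $\mathbb E(Z-1+\bar\theta)^2\le C/m$. Chebyshev's inequality then gives $|y-\bar\theta(1-\bar\theta)|\le C_\delta/\sqrt m$. In particular, $y\ge1/5$ when $m_0$ is large.

Given the arms, $J$ has density $w\mapsto f(w/Z)/Z$. With probability at least $1/2$, we have $|Z-1+\bar\theta|\le C/\sqrt m$. In that case, Lemma A.1 bounds this density below by $c_\delta\sqrt m$ on $[y,y+m^{-1/2}]$. Hence
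$$\mathbb P[y\le J<y+\zeta]\ge c_\delta\beta.\tag{5}$$
The event $\mathcal W=\{|J-y|\le\zeta\}$ requires $Z\ge J\ge1/10$. The upper bound on $f$ therefore gives
$$\mathbb P[\mathcal W\mid (G_i,q_i)_{i=1}^k]\le C\beta.\tag{6}$$

*Step 4: Contradiction.* Suppose that $\mathcal P$ is convex, satisfies Assumption 1, and has $J\ge y-\zeta$ throughout. Let $\mathcal E=\{\tilde P\in\mathcal P,\ J<y+\zeta\}$, so that $\mathcal E\subseteq\mathcal W$. Since $J$ has a density, $\mathbb P[J\ge y]=1-\delta$. By (5),
$$\mathbb P[\mathcal E]\ge1-\delta-\mathbb P[J\ge y+\zeta]\ge c_\delta\beta.$$

Fix $\omega\in\mathcal G\cap\mathcal W$ and consider the sets $I$ with $T_I\omega\in\mathcal E$. Any two of them differ on fewer than a quarter of the active blocks. Otherwise, (4) would give a point of $\mathcal P$ with $J<y-\zeta$. By Hoeffding's inequality, these sets form at most an $e^{-cN}$ fraction of all $I$. Then
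$$\mathbb P[\mathcal E]\le\mathbb P[\mathcal E\cap\mathcal G]+\mathbb P[\mathcal W\cap\mathcal G^c]\overset{(a)}\le e^{-cN}\,\mathbb P[\mathcal W]+\mathbb P[\mathcal W\cap\mathcal G^c]\overset{(b)}\le C\beta/N.$$
Here (a) averages over the measure-preserving maps $T_I$, and (b) uses (6) and the fact that $\mathcal G$ depends only on the arms. The two bounds on $\mathbb P[\mathcal E]$ contradict each other once $S_0$ and $m_0$ are large. Thus $y^\star-\hat\rho(\mathcal P)>H\zeta$. ∎

### A.2 Proofs of Results in Section 4

Fix a policy and write $p_s$ and $\bar p_s$ for the rows of $P$ and $\bar P$. The occupancy distribution $d_P\in\Delta^S$ solves
$$d_P^\top=(1-\gamma)p_0^\top+\gamma d_P^\top P,\tag{7}$$
and we write $\bar d=d_{\bar P}$. For any rewards $g_s\in[0,1]^S$, let $J_g(P)=\sum_sd_P(s)p_s^\top g_s$, so that $J=J_r$.

Let $u\in[0,1]^S$ be the normalized value of $g$ under $\bar P$. That is, $u_s=\bar p_s^\top z_s$ with $z_s=(1-\gamma)g_s+\gamma u$. Equation (7) implies
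$$J_g(P)-J_g(\bar P)=H\sum_sd_P(s)(p_s-\bar p_s)^\top z_s.\tag{8}$$

For $z\in[0,1]^S$, let $\operatorname{Var}_s(z)$ be its variance under $\bar p_s$. Define $\lambda_s(p;z)\ge0$ as the solution $\lambda$ of
$$|(p-\bar p_s)^\top z|=\sqrt{\operatorname{Var}_s(z)\lambda/n}+\lambda/n.$$
The right side is concave and increasing in $\lambda$, so $\lambda_s$ is convex in $p$. We use the continuous convex functions
$$\ell_s^g(p)=\max\{\lambda_s(p;z_s),\lambda_s(p;z_s^2)\},\qquad h_s(p)=\sum_i\big(\sqrt{p_i}-\sqrt{\bar p_{s,i}}\big)^2,$$
and omit the argument when it is $p_s$.

**Lemma A.2.** *If $p$ is Dirichlet with mean $\bar p_s$ and concentration $n'\ge n/2$, then*
$$\mathbb P[\ell_s^g(p)\ge x]\le4e^{-x/8},\qquad \mathbb P[nh_s(p)\ge x]\le3^Se^{-x/4}.$$

*Proof.* In the Gamma representation, $p=\mathbb E[G/n'\mid p]$. By Jensen's inequality, replacing $p$ with $G/n'$ can only increase the mean of a convex function.

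Apply this to $\exp(\mu p^\top(z-\bar p_s^\top z\,\mathbf 1))$, and use $-\log(1-w)\le w+w^2$ for $|w|\le1/2$. With $v=\operatorname{Var}_s(z)$, we get
$$\mathbb E\exp\big(\mu(p-\bar p_s)^\top z\big)\le\exp(2\mu^2v/n)\qquad\text{for }|\mu|\le n/4.$$
Take the deviation $w=\sqrt{vx/n}+x/n$ and $|\mu|=\frac n4\min\{1,w/v\}$. Chernoff's bound gives $\mathbb P[\lambda_s(p;z)\ge x]\le2e^{-x/8}$, which proves the first claim.

For the second claim, the Gamma Chernoff bound and $w-1-\log w\ge(\sqrt w-1)^2$ give $\mathbb P[(\sqrt{G_i}-\sqrt{\alpha_i})^2\ge x]\le2e^{-x}$. Hence $\mathbb E\exp((\sqrt{G_i}-\sqrt{\alpha_i})^2/2)\le3$. It follows that $\mathbb E\exp(n'h_s(p)/2)\le3^S$, and Markov's inequality applies. ∎

The next lemma is a form of the total variance argument of Azar et al. (2013).

**Lemma A.3.** *For any $P$ and $g$, let $V=\sum_sd_P(s)\operatorname{Var}_s(z_s)$ and $L=\sum_sd_P(s)\ell_s^g$. Then*
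$$V\le2J_g(P)/H+6L/n,\tag{9}$$
$$|J_g(P)-J_g(\bar P)|\le\sqrt{2J_g(P)L/m}+4L/m.\tag{10}$$
*In particular, $J_g(P)\le2J_g(\bar P)+10L/m$.*

*Proof.* Convexity of the square gives $z_s^2\le(1-\gamma)g_s+\gamma u^2$. With (7), this yields $\sum_sd_P(s)(p_s^\top z_s^2-u_s^2)\le J_g(P)/H$. Therefore
$$V\le\frac{J_g(P)}H+\sum_sd_P(s)\,|(p_s-\bar p_s)^\top z_s^2|\overset{(a)}\le\frac{J_g(P)}H+2\sqrt{\frac{VL}n}+\frac Ln\le\frac{J_g(P)}H+\frac V2+\frac{3L}n.$$
Step (a) uses $\operatorname{Var}_s(z_s^2)\le4\operatorname{Var}_s(z_s)$ and the Cauchy–Schwarz inequality. This proves (9).

By (8), the left side of (10) is at most $H(\sqrt{VL/n}+L/n)$, and substituting (9) gives (10). The last claim uses $\sqrt{2ab}\le a/2+b$. ∎

*Proof of Proposition 4.2.* From $\varepsilon\le1$ and $S\ge2$ we get $m\ge1$. Take $g=r$, and write $\ell_s=\ell_s^r$ and $\xi_s=(p_s-\bar p_s)^\top z_s$. By (8),
$$\Lambda(P)=J(\bar P)+H\sum_s\bar d(s)\xi_s.$$
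For a nonempty set $B$ of states, let $\ell_s^B$ correspond to the reward $g_{s,s'}=\mathbf 1\{s\in B\}$, for which $J_g(P)=d_P(B)$. Define $R=t^2+M+L_0+Q$, where
$$t=\max\Big\{1,\ \max_s\frac{nh_s}S,\ \max_{s,B}\frac{\ell^B_s}{\sqrt{S|B|}}\Big\},\qquad M=\frac1S\sum_se^{\ell_s/16},$$
$$L_0=\sum_s\bar d(s)\ell_s,\qquad Q=Hn\sum_s\bar d(s)\xi_s^2.$$
Each term of $R$ is a sum or a maximum of nonnegative convex functions of single rows. This gives convexity and property 3.

*Property 2.* There are at most $(eS/j)^j\le e^{2\sqrt{Sj}}$ sets of size $j$. For $x\ge32$, Lemma A.2 gives
$$\mathbb P[t\ge x]\le S\,3^Se^{-xS/4}+4S^2e^{(2-x/8)\sqrt S}\le Ce^{-x/8}.$$
So $\mathbb Et^2\le C$, and the same lemma bounds $\mathbb EM$ and $\mathbb EL_0$. Finally, $\mathbb E\xi_s^2\le2\operatorname{Var}_s(z_s)/n$, and (9) at $P=\bar P$ gives $\mathbb EQ\le4$.

*Property 1.* By (8), $J-\Lambda=H\sum_s(d_P(s)-\bar d(s))\xi_s$. Split $|d_P(s)-\bar d(s)|=b_s+\chi_s$, where
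$$b_s=\min\{|d_P(s)-\bar d(s)|,\ \bar d(s)\},\qquad \chi_s=(d_P(s)-2\bar d(s))_+.$$

We first bound the contribution of $b$. Let $h=\max_sh_s$. The Hellinger affinity $\sum_i\sqrt{p_{s,i}\bar p_{s,i}}$ of each pair of rows is at least $1-h/2$. The laws of $j$-step trajectories then have affinity at least $(1-h/2)^j\ge1-jh/2$. The occupancy is the law of the state at an independent geometric time with mean at most $H$, and taking marginals cannot decrease affinity. Hence
$$\sum_s\Big(\sqrt{d_P(s)}-\sqrt{\bar d(s)}\Big)^2\le Hh\le\kappa t.$$
Considering the cases $d_P(s)\le2\bar d(s)$ and $d_P(s)>2\bar d(s)$ shows that $b_s^2\le6\bar d(s)(\sqrt{d_P(s)}-\sqrt{\bar d(s)})^2$. Since also $b_s\le\bar d(s)$,
$$\sum_{s:\bar d(s)>0}b_s^2/\bar d(s)\le\min\{1,6\kappa t\}\le9t\log(1+\kappa).$$
The Cauchy–Schwarz inequality gives $H\sum_sb_s|\xi_s|\le3\varepsilon\sqrt{tQ}\le3\varepsilon R$.

We now bound the contribution of $\chi$. For any $B$, apply the last claim of Lemma A.3 to the states of $B$ with $\chi_s>0$. This gives
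$$\sum_{s\in B}\chi_s\le\min\big\{1,\ 10\kappa t\sqrt{|B|/S}\big\}.$$
At most $SMe^{-x/16}$ states have $\ell_s>x$. With $D=10t\sqrt M\ge1$, it follows that
$$L_1:=\sum_s\chi_s\ell_s\le\int_0^\infty\min\{1,D\kappa e^{-x/32}\}\,dx\le64\log(1+D\kappa)\le64D\log(1+\kappa).$$
Thus $L_1/m\le C\varepsilon^2R$. Because $d_P\le2\bar d+\chi$, we have $L\le2L_0+L_1$, and (9) gives $HV\le CR$. Using $\chi\le d_P$ and the definition of $\lambda_s$,
$$H\sum_s\chi_s|\xi_s|\le\sqrt{HV\cdot L_1/m}+L_1/m\le C\varepsilon R.$$
Adding the two contributions proves property 1. ∎

*Proof of Lemma 4.3.* We compare $X_\pm$ with a linear statistic, in the spirit of Chen and Shao (2007). Note that $1/m\le\varepsilon$, because $\log(1+2/m)\ge1/m$ for $m\ge1$.

Write row $s$ of $\tilde P$ as $G_s/N_s$ with $N_s=\mathbf 1^\top G_s$, and let $n_s$ be its concentration. Define
$$W(G)=H\sum_s\frac{\bar d(s)}{n_s}\,G_s^\top(z_s-u_s\mathbf 1),\qquad F(G)=n\sum_s\bar d(s)\Big(\frac{N_s}{n_s}-1\Big)^2.$$
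Since $W=H\sum_s\bar d(s)\xi_sN_s/n_s$, the Cauchy–Schwarz inequality gives
$$|\Lambda-J(\bar P)-W|\le\frac{\sqrt H}{n}\sqrt{QF}\le\varepsilon(R+F).$$

Split $G=G'+G''$ into two independent Gamma arrays with half the shapes. Let $P'$ and $P''$ be their normalizations. Each row of $\tilde P$ lies between the corresponding rows of $P'$ and $P''$. Property 3 and the convexity of $F$ give
$$|X_\pm-J(\bar P)-W|\le U'+U'',\qquad U'=C\varepsilon\,\big(R(P')+F(2G')\big),\tag{11}$$
with $U''$ defined in the same way from $G''$. Property 2 and $\mathbb EF(2G')\le2$ give $\mathbb EU'=\mathbb EU''\le C\varepsilon$.

The variable $W=W(G')+W(G'')$ has mean zero. Let $\sigma^2$ be its variance. If $\sigma\le C_1\varepsilon/\delta$ for a large absolute constant $C_1$, then $\mathbb E|X_\pm-J(\bar P)|\le C_\delta\varepsilon$, and Markov's inequality proves the lemma. Assume from now on that $\sigma>C_1\varepsilon/\delta$.

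The Berry–Esseen theorem states that a sum of independent centered variables $\zeta_i$ with total variance $\sigma^2$ is within Kolmogorov distance $C\sum_i\mathbb E|\zeta_i|^3/\sigma^3$ of $\mathcal N(0,\sigma^2)$. Split every Gamma variable into independent pieces of shape $\nu\le1$. Each piece has variance $\nu$ and third absolute central moment at most $7\nu$. The coefficients of $W$ are at most $1/m\le\varepsilon$ in absolute value. So $W$, $W(G')$, and $W(G'')$ are each within distance $C\varepsilon/\sigma$ of the corresponding normal law. In particular,
$$\sup_x\mathbb P\big[|W(G'')-x|\le w\big]\le C(w+\varepsilon)/\sigma.\tag{12}$$

By (11), the events $\{X_\pm-J(\bar P)\ge x\}$ and $\{W\ge x\}$ can differ only if $|W-x|\le2U'$ or $|W-x|\le2U''$. Conditioning on $G'$ and applying (12) bounds the probability of the first event by $C\varepsilon/\sigma$. The second is symmetric.

Both $X_\pm$ are therefore within distance $\eta=C\varepsilon/\sigma\le\delta/2$ of $\mathcal N(J(\bar P),\sigma^2)$. With $\Phi$ the normal distribution function, both percentiles lie in $J(\bar P)+\sigma[\Phi^{-1}(\delta-\eta),\Phi^{-1}(\delta+\eta)]$. This interval has length at most $C_\delta\varepsilon$. ∎

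*Proof of Theorem 4.1.* If $\varepsilon>1$, take $\mathcal P=\mathcal F$. Otherwise, use (1) for $\pi^\star$. This set is compact and convex and satisfies Assumption 1. We have $\hat\rho(\mathcal P)\ge H\operatorname{VaR}[X_-(\tilde P)]$ and $y^\star\le H\operatorname{VaR}[X_+(\tilde P)]$, so Lemma 4.3 completes the proof. ∎

### A.3 Proofs of Results in Section 5

*Proof of Proposition 5.1.* For a rectangular set, the robust Bellman operator is a monotone $\gamma$-contraction, and its fixed point $\hat v$ satisfies $\hat\rho=p_0^\top\hat v$ (Iyengar, 2005). Take $\hat v$ for $\mathcal P_0$. Fix a row, omit its indices, and let $\mu$ be the minimum of $p^\top(r+\gamma\hat v)$ over its row set. The compact convex set
$$E=\{p-\bar p:\ p\in\Delta^S,\ p^\top(r+\gamma\hat v)\le\mu-\eta\}$$
is disjoint from $B$. If $E$ is empty, use a ball that contains the simplex.

Otherwise, some vector $x$ satisfies $\max_{q\in B}x^\top q<\min_{q\in E}x^\top q$. With $w_i=|x_i|$, the symmetry of $B$ gives
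$$\max_{q\in B}\|q\|_{1,w}=\max_{q\in B}x^\top q<\min_{q\in E}\|q\|_{1,w}.$$
By compactness, the strict inequality between the outer terms survives adding a small positive number to every weight. The ball of radius $\max_{q\in B}\|q\|_{1,w}$ then contains $B$ and misses $E$.

The new Bellman operator maps $\hat v$ to at least $\hat v-\eta\mathbf 1$. Its fixed point is therefore at least $\hat v-H\eta\mathbf 1$. ∎

*Proof of Theorem 5.2.* For the upper bounds, use the notation of Appendix A.2 with $\pi^\star$, and leave all other rows unconstrained. Because $\delta<1/2$, any set that satisfies Assumption 1 contains a model with $\rho(\pi^\star,P)\ge y^\star$. If $\ell_s\le x$ for all $s$ throughout the set, then (10) bounds its loss by
$$H\min\big\{1,\ 2\sqrt{2x/m}+8x/m\big\}\le CH\min\{1,\sqrt{x/m}\}.\tag{13}$$

*Upper bound in part 1.* Use the row sets $\{p:\ell_s(p)\le8\log(4S/\delta)\}$. Lemma A.2 and a union bound give Assumption 1, and (13) applies.

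*Upper bound in part 2.* Let $h=4\log(S3^S/\delta)/n$, and define
$$B_s=\Big\{q:\ \sum_i|w_iq_i|\le2\Big(h\sum_i\bar p_{s,i}w_i^2\Big)^{1/2}+h\ \text{ for all }w\in[-1,1]^S\Big\}.$$
This set is compact, convex, and invariant under sign changes. It contains $p-\bar p_s$ whenever $h_s(p)\le h$, by the Cauchy–Schwarz inequality and
$$|p_i-\bar p_{s,i}|\le2\sqrt{\bar p_{s,i}}\,\big|\sqrt{p_i}-\sqrt{\bar p_{s,i}}\big|+\big(\sqrt{p_i}-\sqrt{\bar p_{s,i}}\big)^2.$$
Lemma A.2 then gives Assumption 1 for the product of the row sets $(\bar p_s+B_s)\cap\Delta^S$. Taking $w=z-\bar p_s^\top z\,\mathbf 1$ shows that $\lambda_s(p;z)\le4nh\le C_\delta S$ on these sets for every $z\in[0,1]^S$. Now apply (13) and Proposition 5.1.

*Lower bound in part 1.* Use Example 3.2 with the initial distribution uniform on the arms, so that $J=\frac1k\sum_iY_i$. Lemma A.1 gives $y^\star/H\ge1-\bar\theta-C_\delta/\sqrt m$.

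Let $\beta_i$ be the probability that the row of arm $i$ lies outside its row set. Independence and Assumption 1 give $\prod_i(1-\beta_i)\ge1/2$. Hence $\sum_i\beta_i\le1$ and every $\beta_i\le1/2$.

At least half of the arms have $\beta_i\le2/k$. For large $k$, (3) shows that their sets contain a row with $Y_i\le1-\bar\theta-c\tau_k$. By Chebyshev's inequality, the sets of the other arms contain a row with $Y_i\le1-\bar\theta+C/\sqrt m$. Rectangularity lets us combine these rows. The loss is at least $H(c\tau_k/2-C_\delta/\sqrt m)$, which is at least $cH\tau_k/4$ when $S_0$ and $m_0$ are large.

*Lower bound in part 2.* Let $k=\min\{\lfloor S/2\rfloor,\lfloor m\rfloor\}$ and $\nu=m/k\ge1$. Take $k$ good states with reward $1$ and $k$ absorbing bad states with reward $0$. Any remaining states are absorbing and unreachable. The agent starts in a good state. Each good row has parameter $(n-m)/k\ge\nu$ on each good state and $\nu$ on each bad state. Then $J(\bar P)=1-\bar\theta$.

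Apply Proposition 4.2 to the $2k$ reachable states, for which $\varepsilon^2\le\log(3)/m$. Since $|\Lambda-J(\bar P)|\le\sqrt{Q/m}$, we get $\mathbb E|J-J(\bar P)|\le C/\sqrt m$. Therefore
$$y^\star/H\ge1-\bar\theta-C_\delta/\sqrt m.$$

In each good row, form $\lfloor k/2\rfloor$ disjoint pairs of good coordinates and as many pairs of bad coordinates. Use (2), Hoeffding's inequality, the Gamma Chernoff bound, and a union bound. For large $k$, with probability above $1/2$, every good row has $\sum_iG_i\le2n$ and at least $ck$ pairs of each kind with $|G_i-G_j|\ge\sqrt\nu$.

A sign-symmetric set $(\bar P+B)\cap\mathcal F$ that satisfies Assumption 1 must contain such a model $P$. In each of those pairs, at least one coordinate differs from its mean by $\sqrt\nu/(4n)$ or more.

By convexity and symmetry, $B$ contains every array whose entries are bounded in absolute value by those of $P-\bar P$. So, starting from $\bar P$, in every good row we may take mass $\sqrt\nu/(4n)$ from each of $\lceil ck\rceil$ good coordinates and give it to as many bad ones. The result lies in $\mathcal F$, because the good coordinates have mean at least $\nu/n$.

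In this model, all good states have the same probability of moving to a bad state, and it is at least $(1+c\sqrt{k/m})/H$. Since $\theta((1+x)/H)\ge\bar\theta+x/12$ for $x\in[0,1]$, the loss is at least
$$H\big(c\sqrt{k/m}-C_\delta/\sqrt m\big)\ge cH\min\{1,\sqrt{S/m}\}$$
when $S_0$ and $m_0$ are large. ∎
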